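# Exact algorithms for rational points of degenerate spectrahedra

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spectrahedron with empty interior may be defined over $\mathbb Q$, be non-empty, and still contain no rational point. Deciding whether it contains one includes deciding whether a polynomial is a sum of squares over $\mathbb Q$.

For any linear matrix inequality of size $m$ in $n$ variables, with integer coefficients of bit size $\tau$, we decide whether a rational solution exists, and compute one, in $(n\tau)^{O(1)}m^{O(\min(n,m^2))}$ bit operations. This is the bound of Porkolab and Khachiyan for real solutions. More generally, for a convex set given by a Boolean combination of $s$ sign conditions of degree $d$, the cost is $\tau^{O(1)}(sd)^{O(n)}$ and the output has bit size $\tau d^{O(n)}$. The previous exponent for such sets was $O(n^3)$, and a linear exponent is optimal. We also prove that the decision problem lies in the counting hierarchy, hence in PSPACE. The main tool is a homotopy which shows that the degree and height of the affine hull of a convex semialgebraic set are exponential only in its codimension.

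**Keywords:** Linear matrix inequalities, Rational points, Sums of squares, Homotopy, Counting hierarchy

## 1. Introduction

Consider the linear matrix inequality (LMI)
$$A(x):=A_0+x_1A_1+\cdots+x_nA_n\succeq0, \tag{1.1}$$
where the $A_i$ are symmetric integer matrices of size $m$, and let $\mathscr S(A)\subset\mathbb R^n$ be its solution set. We study the following problem:
$$\text{decide whether }\mathscr S(A)\cap\mathbb Q^n\ne\emptyset,\text{ and if so compute a point of this set.} \tag{1.2}$$

Rational solutions are the ones wanted in certified computation. For example, a polynomial is a sum of squares over $\mathbb Q$ exactly when it has a rational positive semidefinite Gram matrix. When $\mathscr S(A)$ has interior points, rounding gives a rational solution. The difficulty of (1.2) lies in the degenerate case, where the affine hull of $\mathscr S(A)$ can be irrational.

Henrion, Naldi and Safey El Din (2018) asked how much degeneracy costs an exact algorithm whose output is allowed to be algebraic. We address the same question for rational output, where the known bounds were much worse.

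### 1.1. State of the art

Porkolab and Khachiyan (1997) decide (1.1) over $\mathbb R$ in $(n\tau)^{O(1)}m^{O(\min(n,m^2))}$ bit operations, where $\tau$ is the bit size of the entries. Henrion, Naldi and Safey El Din (2016, 2018) compute algebraic solutions from the determinantal structure, first for generic pencils and then, through a homotopy, for arbitrary pencils and generic objectives.

One motivation for the latter work is the family of examples of Scheiderer (2016): rational forms that are sums of squares over $\mathbb R$ but not over $\mathbb Q$. Rational certificates do exist under strict feasibility (Peyrl and Parrilo, 2008), or when there is a certificate over a totally real field (Hillar, 2009).

Three general methods are known for (1.2).

- Khachiyan and Porkolab (2000) find integer points in convex semialgebraic sets, with exponent $O(n^4)$.
- Safey El Din and Zhi (2010) find rational points in such sets in time $\tau^{O(1)}(sd)^{O(n^3)}$, with output size $\tau d^{O(n^3)}$.
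- Guo, Safey El Din and Zhi (2013) treat LMIs in time $(n\tau)^{O(1)}2^{O(\min(n,m)m^2)}m^{O(m^2)}$.

These methods repeatedly restrict the problem to a smaller rational subspace, and we use the same scheme. In the earlier analyses, every restriction multiplies the bit size by a factor exponential in the dimension of the whole problem. The restrictions are also sequential and operate on exponentially long numbers. To our knowledge, no polynomial space bound was known.

Over $\mathbb R$ the upper bounds have recently improved. Following the work of Andrews, Garg and Schost (2026) on complex feasibility, Meiburg (2026) and OpenAI (2026) placed the existential theory of the reals in the counting hierarchy CH. These results do not cover (1.2), since rationality is not a semialgebraic condition.

### 1.2. Outline of the main contributions

Apart from convexity, which is promised and not tested, the results require no assumption on the sets involved.

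- The affine hull of a convex set of codimension $c$, defined by sign conditions of degree $d$ over $\mathbb Q$, is defined over a number field of degree at most $(2d+1)^c$. Its equations have height $(\tau+\log(n+1))d^{O(c)}$ (Theorem 6).
- For a convex set given by $s$ such sign conditions, we decide whether there is a rational point in $\tau^{O(1)}(sd)^{O(n)}$ bit operations. If there is one, we return one of bit size $\tau d^{O(n)}$ (Theorem 10). The exponent is optimal up to a constant factor (Example 19).
- Problem (1.2) can therefore be solved within the Porkolab–Khachiyan bound (Corollary 11). For $n=m$, the bound drops from $2^{O(m^3)}$ to $2^{O(m\log m)}$, up to a factor $\tau^{O(1)}$.
- The decision part of (1.2) is in CH. The same holds for any convex set given by an existential formula, such as a projected spectrahedron (Theorem 16).

By the first result, a restriction can increase the height by a large factor only if it removes many dimensions. The exponents of the successive restrictions therefore add up to $O(n)$. For the last result we encode all the restrictions, including their Galois conjugations, in a single homotopy with polynomially many variables.

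We do not obtain a polynomial-time reduction from (1.2) to real feasibility, and we do not optimize the level of CH.

### 1.3. General notation

Logarithms are in base 2, implied constants are absolute, and $m,d\ge2$, $n,\tau\ge1$. For a polynomial $P$, we write $\|P\|$ for the sum of the absolute values of its coefficients.

A set $S\subset\mathbb R^n$ has *format* $(s,d,\tau)$ if it is given by a Boolean formula with $s$ atoms, each a sign condition on some $P\in\mathbb Z[x]$ with $\deg P\le d$ and $\log\|P\|\le\tau$. It need not be closed or bounded. Bounds of the form $\tau d^{O(n)}$ are unchanged if $\tau$ denotes the bit size of the coefficients instead.

A *conjugate* of a vector or polynomial is its image under an automorphism of $\mathbb C$. An affine subspace is *rational* if it has rational equations. For an affine subspace $E\subset\mathbb R^n$, set
$$E^{\mathbb Q}:=\operatorname{aff}(E\cap\mathbb Q^n),\qquad \widehat E:=\operatorname{span}\{(1,x):x\in E\}\subset\mathbb R^{n+1}.$$

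## 2. Preliminaries

We use two standard facts about $s$ polynomials in $\mathbb Z[x_1,\dots,x_n]$ of degree at most $d$ with $\log\|P\|\le\tau$.

**(R1)** In $\tau^{O(1)}(sd)^{O(n)}$ bit operations one can compute a real algebraic *sample point* for each realizable sign vector, together with that sign vector. The points have univariate representations of degree $d^{O(n)}$ and bit size $\tau d^{O(n)}$ (Basu, Pollack and Roy, 1996; 2006, Ch. 13). By Liouville's inequality, there is $\beta=\tau d^{O(n)}$ such that every sample point $p$ satisfies $\|p\|_\infty\le2^\beta$, and $|P(p)|\ge2^{-\beta}$ for each given $P$ with $P(p)\ne0$.

**(R2)** If one of the polynomials is positive on a compact set defined by weak inequalities on the others, then it is at least $2^{-\tau d^{O(n)}}$ on that set (Jeronimo, Perrucci and Tsigaridas, 2013).

Let $h(a)$ be the absolute logarithmic projective Weil height of a non-zero algebraic vector $a$ (Bombieri and Gubler, 2006, Ch. 1). It is invariant under conjugation, and equals $\log\|a\|_\infty$ for a primitive integer vector. The height of a polynomial is that of its coefficient vector. The height of a linear subspace is that of its Plücker vector, and we put $h(E):=h(\widehat E)$.

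If a linear form $\lambda$ does not vanish on $V\subset\overline{\mathbb Q}^{\,n+1}$, then
$$h(V\cap\ker\lambda)\le h(V)+h(\lambda)+\log(n+1). \tag{2.1}$$
Indeed, each new Plücker coordinate is a signed sum of at most $n+1$ products of an old one and a coefficient of $\lambda$.

**Lemma 1.** *If a polynomial $\lambda$ of degree one with algebraic coefficients divides a non-zero integer polynomial $\chi$, then $h(\lambda)\le\log\|\chi\|$.*

*Proof.* Define $\tilde h$ like $h$, but with the Mahler measure in place of the maximum norm at the archimedean places. Gauss norms and Mahler measures are multiplicative, so $\tilde h$ is additive on products. Each of them is at least the absolute value of any coefficient attached to a vertex of the Newton polytope. By the product formula, $\tilde h\ge0$. Every monomial of $\lambda$ is such a vertex, so
$$h(\lambda)\le\tilde h(\lambda)\le\tilde h(\chi)\le\log\|\chi\|.\qquad\square$$

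**Lemma 2.** *Let $E$ be defined by linear equations $\lambda_i=0$ over a real number field $\mathbb Q(\theta)$ of degree $D$. Write $\lambda_i=\sum_{l<D}\theta^l\lambda_{il}$ with rational $\lambda_{il}$. Then the $\lambda_{il}$ define $E^{\mathbb Q}$, and their complex span is that of the conjugates of the $\lambda_i$.*

*Proof.* The first claim follows from the linear independence of $1,\dots,\theta^{D-1}$ over $\mathbb Q$. The second holds because the Vandermonde matrix of the conjugates of $\theta$ is invertible. $\square$

**Lemma 3.** *Let $S\neq\emptyset$ be convex, of format $(s,d,\tau)$, and let $E=\operatorname{aff}S$. Let $\mathcal P_0$ consist of the defining polynomials that vanish identically on $E$, and let $Z$ be their common real zero set. There is a sign vector, realized in $S$, whose zero entries are exactly those of $\mathcal P_0$. If $p$ realizes it, and $U$ is a neighbourhood of $p$ on which the other defining polynomials keep their signs, then*
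$$U\cap Z=U\cap E=U\cap S.$$

*Proof.* By convexity, $S$ has interior points relative to $E$. Some of them avoid the zeros of all polynomials outside $\mathcal P_0$, and any such point gives the sign vector. Every point of $U\cap Z$ has this sign vector, and hence lies in $S$. Thus $U\cap E\subset U\cap Z\subset U\cap S\subset U\cap E$. $\square$

## 3. Homotopy for affine hulls

### 3.1. Limit points of monic systems

We use a deformation by pure powers, as in Canny (1990) and Basu, Pollack and Roy (1996). Let $g_1,\dots,g_c\in\mathbb Z[t,z]$ have degree less than $e$ in $z=(z_1,\dots,z_c)$, where $t$ is a vector of parameters. Consider the system
$$z_i^e=\mu\,g_i(t,z),\qquad i=1,\dots,c. \tag{3.1}$$
For a fixed value of $t$, a *limit point* is a limit in $\mathbb C^c$ of solutions of (3.1) along a sequence of complex values $\mu\to\infty$.

The leading monomials $z_i^e$ are pairwise coprime. Hence the quotient of $\mathbb Z[\mu,t][z]$ by (3.1) is free over $\mathbb Z[\mu,t]$, with basis $z^\alpha$, $0\le\alpha_i<e$.

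For $b\in\mathbb Z[z]$, let $\chi_b(\mu,t,T)$ be the characteristic polynomial of multiplication by $b$. At any complex value of $(\mu,t)$ it equals $\prod_z(T-b(z))$, where $z$ runs over the solutions counted with multiplicity. Let $\bar\chi_b\in\mathbb Z[t,T]\setminus\{0\}$ be its leading coefficient with respect to $\mu$.

**Lemma 4.**

1. *If $z$ is a limit point for $t$, then $\bar\chi_b(t,b(z))=0$.*
2. *If $\Gamma\ge1$ bounds all the $\|g_j\|$, then $\log\|\bar\chi_{z_i}\|\le e^c(1+ce\log\Gamma)$.*
3. *If $t$ is rational, the set of limit points is stable under conjugation.*

*Proof.* (1) Divide the identity $\chi_b(\mu,t,b(z))=0$, valid on solutions, by the highest power of $\mu$ in $\chi_b$, and pass to the limit.

(2) Replacing $z_j^e$ by $\mu g_j$ in a monomial lowers its degree in $z$ and multiplies its norm by at most $\Gamma$. The monomial $z_iz^\alpha$ has degree at most $ce$, so its normal form has norm at most $\Gamma^{ce}$. The norm of a determinant is at most the product over the columns of the sums of the norms of their entries. Therefore $\|\chi_{z_i}\|\le(1+\Gamma^{ce})^{e^c}$.

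(3) The set $\{(\varepsilon,z):\varepsilon\ne0,\ \varepsilon z_i^e=g_i(t,z)\text{ for all }i\}$ is constructible over $\mathbb Q$. Its Euclidean closure equals its Zariski closure, which is defined over $\mathbb Q$. The limit points form the fibre of this closure over $\varepsilon=0$. $\square$

**Lemma 5.** *Fix a real value of $t$ for which $F(t,\cdot)$ is non-negative and has degree at most $2d$. Take $e=2d+1$ and $g_i=-\partial F/\partial z_i$.*

1. *Every isolated real zero of $F(t,\cdot)$ is a limit point.*
2. *If $F(t,\cdot)$ has a real zero, then some real zero is a limit point.*

*Proof.* We drop $t$ from the notation. System (3.1) defines the critical points of $\mu F+\psi$, where $\psi=\sum_i z_i^{e+1}/(e+1)$ is non-negative and coercive. Let $z^*$ be a real zero. For $\mu>0$, let $z_\mu$ minimize $\mu F+\psi$ on a closed set $B\ni z^*$. Then
$$\mu F(z_\mu)+\psi(z_\mu)\le\psi(z^*).$$
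So the $z_\mu$ are bounded, and their accumulation points as $\mu\to\infty$ are zeros of $F$ in $B$.

For (2), take $B=\mathbb R^c$. For (1), take a closed ball centred at $z^*$ that contains no other zero. Then $z_\mu\to z^*$, so $z_\mu$ is eventually interior to $B$, hence critical. $\square$

### 3.2. The degree and height of the affine hull

We apply the homotopy only to the $c$ coordinates transverse to the convex set. The remaining coordinates are parameters.

**Theorem 6.** *Let $S\subset\mathbb R^n$ be a non-empty convex set of format $(s,d,\tau)$, and suppose that $E=\operatorname{aff}S$ has codimension $c\ge1$. Split the coordinates as $x=(t,z)$ so that $E$ is the graph of an affine map $z=a(t)$. Then the coefficients of $a$ generate a real number field $K$ with*
$$[K:\mathbb Q]\le(2d+1)^c,$$
*and for $i=1,\dots,c$,*
$$h\big(z_i-a_i(t)\big)\le(\tau+\log(n+1))\,d^{O(c)}.$$
*In particular, $S\cap K^n$ is dense in $S$.*

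*Proof.* Take $\mathcal P_0$, $p$ and $U$ from Lemma 3. Let $F$ be the sum of the squares of a maximal linearly independent subfamily of $\mathcal P_0$. This subfamily has at most $(n+1)^d$ members, so
$$\|\partial F/\partial z_i\|\le\Gamma:=2d\,(n+1)^d\,2^{2\tau}.$$

Inside $U$, the real zero set of $F$ is $E$. Hence, for every $t$ near the projection of $p$, the point $a(t)$ is an isolated real zero of $F(t,\cdot)$.

Let $b$ be any integer linear form in $z$. Lemmas 5(1) and 4(1) give $\bar\chi_b(t,b(a(t)))=0$ on an open set of values of $t$, and therefore identically. Thus
$$T-b(a(t))\ \text{ divides }\ \bar\chi_b(t,T). \tag{3.2}$$

Since $\bar\chi_b$ has integer coefficients, (3.2) also holds for every conjugate of $a$. The degree of $\bar\chi_b$ in $T$ is at most $D=(2d+1)^c$. If $a$ had $D+1$ distinct conjugates, a form $b$ separating them would give $D+1$ distinct factors of the type (3.2), which is impossible. So $a$ has at most $D$ conjugates. Its coefficients are therefore algebraic and generate a field of degree at most $D$.

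Taking $b=z_i$ in (3.2), Lemmas 1 and 4(2) give the height bound. Finally, the points $(t,a(t))$ with $t$ rational are dense in $E$, and the relative interior of $S$ is dense in $S$. $\square$

### 3.3. The affine hull of the rational points

For a convex set $S$ of format $(s,d,\tau)$, define rational affine subspaces $W_j$ by
$$W_0=\mathbb R^n,\qquad E_j=\operatorname{aff}(S\cap W_j),\qquad W_{j+1}=E_j^{\mathbb Q}. \tag{3.3}$$
They decrease, so $W_{\rho+1}=W_\rho$ for a smallest index $\rho\le n+1$.

A non-empty rational subspace $W$ is a graph over some of the coordinates of $\mathbb R^n$. We call these coordinates a *chart*. By Cramer's rule, the coefficients of the graph are, up to sign, quotients of Plücker coordinates with a common denominator. After substituting and clearing this denominator, $S\cap W$ has in the chart the format
$$\big(s,\ d,\ \tau+d\,h(W)+d\log(n+1)\big). \tag{3.4}$$

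**Proposition 7.** *One has $W_\rho=\operatorname{aff}(S\cap\mathbb Q^n)$, and if this subspace is non-empty then $E_\rho=W_\rho$. Every non-empty $W_j$ satisfies*
$$h(W_j)\le(\tau+\log(n+1))\,d^{O(\operatorname{codim}W_j)}.$$

*Proof.* By induction, each $W_j$ contains $S\cap\mathbb Q^n$. If $W_\rho\neq\emptyset$, then $W_\rho=E_\rho^{\mathbb Q}\subset E_\rho\subset W_\rho$. So $S$ contains a non-empty open subset of $W_\rho$, and the rational points of this subset span $W_\rho$. This proves the first sentence.

Put $H_j=h(W_j)+\tau+\log(n+1)$, and suppose that $\emptyset\ne W_{j+1}\ne W_j$. Let $c$ and $c'$ be the codimensions in $W_j$ of $E_j$ and of $W_{j+1}$. Then $1\le c\le c'$.

Apply Theorem 6 in a chart of $W_j$. By (3.4), $E_j$ is defined inside $W_j$ by equations of height at most $H_jd^{O(c)}$. Chart coordinates are coordinates of $\mathbb R^n$, so these are also equations in $x$, with the same height.

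By Lemma 2, some $c'$ conjugates of these equations define $W_{j+1}$ inside $W_j$ over $\mathbb C$. Since $W_{j+1}\ne\emptyset$, their homogenizations define $\widehat W_{j+1}$ inside $\widehat W_j$. Applying (2.1) $c'$ times gives
$$H_{j+1}\le H_j+c'\big(H_jd^{O(c)}+\log(n+1)\big)\le d^{Cc'}H_j$$
for an absolute constant $C$. Multiply these inequalities. The numbers $c'$ add up to the codimension, and $h(W_0)=0$. $\square$

## 4. Algorithm

### 4.1. Description

A rational subspace is stored by its equations in reduced echelon form, with entries in lowest terms. This form provides a chart, and its entries have bit size $O(1+h(W))$.

We use two subroutines, which are implemented in Lemma 9. Their input is a non-empty convex set $S'\subset\mathbb R^k$.

- **SIMPLEX** returns a set $J$ of $\dim S'$ coordinates, and $|J|+1$ affinely independent rational points in the projection of $S'$ to $\mathbb R^J$.
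- **DESCEND** takes the output of SIMPLEX when $|J|<k$, and returns rational equations for $(\operatorname{aff}S')^{\mathbb Q}$.

> **procedure** RationalPoint$(S)$
>
> 1. Set $W\leftarrow\mathbb R^n$.
> 2. If $W=\emptyset$, return "none". If $W$ is a point, return it if it lies in $S$, and return "none" otherwise.
> 3. Let $S'$ be $S\cap W$, written in a chart of $W$. If $S'=\emptyset$, return "none".
> 4. Run SIMPLEX on $S'$. If $|J|=\dim W$, return the point of $W$ above one of the computed points.
> 5. Add the equations returned by DESCEND to those of $W$, and go to step 2.

**Proposition 8.** *If $S$ is convex, RationalPoint stops after at most $n+1$ passes. It returns a rational point of $S$ if there is one, and "none" otherwise.*

*Proof.* The successive values of $W$ are the subspaces (3.3). They contain $S\cap\mathbb Q^n$, so the answer "none" is always correct. A returned point is rational and lies in $S$. Step 5 lowers the dimension of $W$. $\square$

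### 4.2. Complexity analysis

**Lemma 9.** *On a non-empty convex set $S\subset\mathbb R^n$ of format $(s,d,\tau)$, both subroutines can be performed in $\tau^{O(1)}(sd)^{O(n)}$ bit operations. The points returned by SIMPLEX have bit size $\tau d^{O(n)}$.*

*Proof.* *SIMPLEX.* Compute the sample points of (R1). By (R1) and the mean value theorem, there is a computable integer $\beta'=\tau d^{O(n)}$ with the following property: a defining polynomial that is non-zero at a sample point $p$ keeps its sign on the cube $\|x-p\|_\infty\le2^{-\beta'}$. Put $\delta=2^{-\beta'-n-2}$.

For each sample point $p$ and each $J\subset\{1,\dots,n\}$, compute $t^0\in\delta\mathbb Z^J$ with $\|t^0-p_J\|_\infty\le\delta$. For $j\in J$, let $t^j$ be obtained from $t^0$ by adding $\delta$ to coordinate $j$. Use (R1) to test whether the fibres of $S$ over all these $|J|+1$ points are non-empty. Return a successful choice with $|J|$ as large as possible.

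Any successful choice has $|J|\le\dim S$. To see that equality occurs, let $p$ be the sample point of the sign vector in Lemma 3. Let $J$ index a maximal minor of largest absolute value of a basis of the direction of $E=\operatorname{aff}S$. Then $E$ is a graph over $\mathbb R^J$, and by Cramer's rule its slopes are at most 1 in absolute value. The points of $E$ over $t^0$ and the $t^j$ are therefore within distance $2n\delta<2^{-\beta'}$ of $p$. By Lemma 3 they lie in $S$.

There are $(sd)^{O(n)}$ tests, each on polynomials of bit size $\tau d^{O(n)}$.

*DESCEND.* The projection to $\mathbb R^J$ is a bijection on $E$, so each of the $|J|+1$ fibres is a single point. Compute these points by (R1). Their coordinates all belong to the field $K$ of Theorem 6.

Adjoin the coordinates $\alpha$ one at a time, replacing the current primitive element $\theta$ by $\theta+l\alpha$ for a suitable integer $0\le l\le[K:\mathbb Q]^2$. Every candidate lies in $K$, and is a combination of at most $n(n+1)$ coordinates with such integer coefficients. Its minimal polynomial thus has degree $d^{O(n)}$ and bit size $\tau d^{O(n)}$.

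Resultants and polynomial-time factorization over number fields (Lenstra, 1983) therefore produce the final $\theta$, and the expression of every coordinate in $\mathbb Q(\theta)$, in $\tau^{O(1)}d^{O(n)}$ bit operations. Interpolation gives the equations $z=a(t)$ of $E$, and Lemma 2 gives those of $E^{\mathbb Q}$. $\square$

**Theorem 10.** *Let $S\subset\mathbb R^n$ be convex, of format $(s,d,\tau)$. RationalPoint decides whether $S\cap\mathbb Q^n\ne\emptyset$ in*
$$\tau^{O(1)}(sd)^{O(n)}$$
*bit operations. If the answer is positive, it returns a rational point of $S$ of bit size $\tau d^{O(n)}$.*

*Proof.* By Proposition 7 and (3.4), the set $S'$ has format $(s,d,\tau d^{O(n)})$ in every pass. Apply (R1), Lemma 9 and Proposition 8. Lifting the final point from the chart to $W$ preserves the bound $\tau d^{O(n)}$. $\square$

**Corollary 11.** *Let $A$ be any pencil as in (1.1) and let $\ell$ be any linear form, both with integer coefficients of bit size $\tau$. Put $\nu=\min(n,m^2)$.*

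1. *Problem (1.2) can be solved in $(n\tau)^{O(1)}m^{O(\nu)}$ bit operations. The coordinates of the output have bit size $\tau m^{O(\nu)}$.*
2. *Within the same bounds, one can decide whether $\ell$ attains its infimum over $\mathscr S(A)$ at a rational point, and compute such a point.*
3. *Let $f\in\mathbb Z[y_1,\dots,y_k]$ have degree $2e$ and coefficients of bit size $\tau$, and let $m=\binom{k+e}{e}$. In $\tau^{O(1)}m^{O(m^2)}$ bit operations one can decide whether $f$ is a sum of squares in $\mathbb Q[y]$, and if so compute a rational positive semidefinite Gram matrix of $f$.*

*Proof.* Keep a maximal linearly independent subfamily of the pairs $(A_i,\ell_i)$, $i\ge1$, and set the other variables to zero. This changes neither the real nor the rational image of $x\mapsto(A(x),\ell(x))$, and it leaves at most $\nu$ variables.

Now $A(x)\succeq0$ holds exactly when all coefficients of $\det(TI+A(x))$, as a polynomial in $T$, are non-negative. This description has format $(m,m,\tau m^{O(1)})$ and can be computed by interpolation within the stated time. Theorem 10 gives (1).

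For (2), eliminate $x$ to describe the interval $\ell(\mathscr S(A))$. With one block of quantifiers and one free variable, this takes $\tau^{O(1)}m^{O(\nu)}$ bit operations and gives polynomials of bit size $\tau m^{O(\nu)}$ (Basu, Pollack and Roy, 2006, Ch. 14). If the interval has no rational lower endpoint, there is no rational minimizer. Otherwise, add the equation setting $\ell$ equal to that endpoint, and apply Theorem 10.

For (3), apply (1) to the affine space of Gram matrices of $f$. $\square$

### 4.3. The decision problem is in the counting hierarchy

Recall that CH is the union of the classes $\mathsf{PP},\mathsf{PP}^{\mathsf{PP}},\dots$, and that $\mathsf{CH}\subset\mathsf{PSPACE}$. In this section, "polynomial" and "exponential" mean $L^{O(1)}$ and $2^{L^{O(1)}}$, where $L$ is the input length.

Consider a family of integers of exponential bit size, indexed by the input and by words of polynomial length. It is *accessible* if the sign and any requested bit of any member can be computed in a fixed level of CH. A family of polynomials of exponential degree in polynomially many variables is accessible if its coefficients are. We use two known results.

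**(C1)** Accessible families are closed under exponentially long sums and products, division with remainder, comparison, and selection of the first or last index satisfying a CH predicate. This follows from Hesse, Allender and Barrington (2002); see Allender et al. (2009) and Bürgisser (2009). By Kronecker substitution, the same holds for sums and products of polynomials. These operations may be nested a bounded number of times.

**(C2)** Let $q\ne0$ and $v$ be accessible univariate integer polynomials, and suppose that every real root of $q$ at which $v>0$ is simple. Then the existence of such a root is decidable in a fixed level of CH (Meiburg, 2026, Lemma 5).

We cannot run the passes of RationalPoint one after another, since the level would grow with $n$. We combine them into one system instead.

A *tower* has polynomially many variables $z_1,\dots,z_N$, divided into ordered blocks $1,\dots,r$. For each variable $z_i$, lying in block $j=j(i)$, it has an equation
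$$z_i^5=\mu_j\,g_i(z).$$
Here $g_i$ is an accessible integer polynomial in the variables of blocks $1,\dots,j$. Its degree in block $j$ is at most 4, and its total degree is at most a polynomial bound $\Delta$.

A point $\zeta\in\mathbb C^N$ is an *iterated limit* if each of its blocks is a limit point of the equations of that block, with the earlier blocks fixed at their values in $\zeta$.

Lemmas 12 and 14 adapt the trace and root-selection arguments of Meiburg (2026, Section 2) to towers and to exponentially long coefficients.

**Lemma 12.** *The quotient of $\mathbb Z[\mu][z]$ by a tower is free over $\mathbb Z[\mu]$, of rank $D=5^N$. If $b$ is an accessible polynomial in $z$, possibly with additional parameters, then its characteristic polynomial is accessible.*

*Proof.* Give the variables of block $j$ the weight $(\Delta+1)^j$. Every monomial of $g_i$ then has smaller weight than $z_i^5$, and freeness follows as in Section 3.1.

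Let $\mathrm{Jac}$ be the Jacobian determinant of the polynomials $z_i^5-\mu_{j(i)}g_i$. By the residue formula for systems whose weighted leading forms are pure powers (Cattani, Dickenstein and Sturmfels, 1996), $\operatorname{Tr}(b^k)$ is the coefficient of $(z_1\cdots z_N)^{-1}$ in
$$b^k\,\mathrm{Jac}\,\prod_{i=1}^N\ \sum_{l\ge0}(\mu_{j(i)}g_i)^l\,z_i^{-5(l+1)}.$$
Increasing $l$ lowers the weight. So each sum can be truncated at the weighted degree of $b^k\,\mathrm{Jac}$, which is exponential for $k\le D$. By (C1) these traces are accessible. Finally,
$$\det(1-Ub)\equiv\sum_{l=0}^D\frac1{l!}\Big(-\sum_{k=1}^D\operatorname{Tr}(b^k)\frac{U^k}{k}\Big)^l\pmod{U^{D+1}}.$$
Multiply by $(D!)^{D+1}$ to clear denominators, apply (C1), and divide again. $\square$

**Lemma 13.** *For each variable $z_i$ of a tower there is a non-zero accessible $q\in\mathbb Z[T]$ such that $q(\zeta_i)=0$ for every iterated limit $\zeta$.*

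*Proof.* Let $\chi_0(\mu_1,\dots,\mu_r,T)$ be the characteristic polynomial of $z_i$. Let $\chi_j$ be the leading coefficient of $\chi_{j-1}$ with respect to $\mu_j$, and put $q=\chi_r$. Then $q$ is the coefficient in $\chi_0$ of the lexicographically largest monomial in $\mu$. It is non-zero, and it is accessible by Lemma 12 and a single selection.

Fix an iterated limit $\zeta$. For $\mu'\in\mathbb C^{r-j}$, let $V_j(\mu')$ be the set of points that agree with $\zeta$ in the first $j$ blocks and satisfy the equations of the later blocks with parameters $\mu'$. We prove by induction on $j$ that
$$\chi_j(\mu',w_i)=0\qquad\text{for all }\mu'\text{ and all }w\in V_j(\mu').$$
The case $j=0$ is clear, and the case $j=r$ is the lemma.

Let $j\ge1$ and $w\in V_j(\mu')$. Choose solutions of block $j$, with parameters $\mu_{j,k}\to\infty$, that converge to block $j$ of $\zeta$.

Now regard the first $j$ blocks as parameters. The equations of the later blocks define a free quotient. In it, the characteristic polynomial of $z_i$ is monic and depends continuously on the parameters, and its roots are exactly the values of $z_i$ at the solutions. By continuity of roots, there are points $w^k\in V_{j-1}(\mu_{j,k},\mu')$ with $w^k_i\to w_i$.

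The induction hypothesis gives $\chi_{j-1}(\mu_{j,k},\mu',w^k_i)=0$. Dividing by the highest power of $\mu_{j,k}$ and letting $k\to\infty$ proves the claim. $\square$

**Lemma 14.** *Let $F$ be an accessible, non-negative integer polynomial of degree at most 4 in polynomially many variables $z_1,\dots,z_N$. Whether $F$ has a real zero is decidable in a fixed level of CH.*

*Proof.* Put $\psi=\sum_i z_i^6$ and $\Omega=\{0,\dots,4N5^N\}^N$. By (R1) and (R2), we can choose powers of two $R$ and then $M$, of exponential bit size, with three properties:

- $|6\omega\cdot z|\le(R+\psi(z))/8$ for all $\omega\in\Omega$ and $z\in\mathbb R^N$;
- if $F$ has a real zero, it has one with $\psi\le R$;
- if $F$ has no real zero, then $6MF\ge2R$ wherever $\psi\le2R$.

Let $G=2R-\psi-6MF$. If $F$ has no real zero, then $G\le0$ everywhere. If $F$ has a real zero, then for every $\omega\in\Omega$ the function $G+6\omega\cdot z$ attains a maximum of at least $3R/4$. This function is at most $3R/8$ wherever $G\le0$. So in this case its critical system
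$$z_i^5=\omega_i-M\,\partial F/\partial z_i,\qquad i=1,\dots,N, \tag{4.1}$$
has a real solution with $G>0$.

For an integer $1\le\kappa\le N25^N$, put $b=\sum_i\kappa^{i-1}z_i$. In the quotient by (4.1), write
$$\det(T-b-UG)\equiv q(T)-Uq_1(T)\pmod{U^2}.$$
By Lemma 12, $q$ and $q_1$ are accessible. A simple root of $q$ is $b(z)$ for a unique solution $z$, and there $q_1=G(z)q'$. If this root is real, uniqueness forces $z$ to be real. Hence a real root of $q$ with $q_1q'>0$ proves that $F$ has a real zero.

Conversely, suppose that $F$ has a real zero. By Bézout's inequality, the critical values of the map $z\mapsto(z_i^5+M\,\partial F/\partial z_i)_i$ lie on a hypersurface of degree at most $4N5^N$. So for some $\omega\in\Omega$, system (4.1) has $5^N$ distinct solutions. For some $\kappa$ in the given range, $b$ separates them. The real solution with $G>0$ then gives a real root of $q$ with $q_1q'>0$.

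It remains to guess $(\omega,\kappa)$, which has polynomial length, and apply (C2) with $v=q_1q'$. $\square$

The next lemma replaces factorization. It combines the $p$-adic search for rational roots of Loos (1983) with Lagrange inversion, which Jeřábek (2012) used for root finding by threshold circuits.

**Lemma 15.** *If $q\in\mathbb Z[T]$ is non-zero and accessible, there is an accessible family of fractions that contains all rational roots of $q$.*

*Proof.* Let $a$ be the leading coefficient of $q$, and let $B$ be an exponential bound with $\|q\|<2^B$. A rational root has the form $\xi/a$, where $\xi$ is an integer root of $a^{\deg q}q(T/a)$ and $|\xi|<2^B$.

The integer $\xi$ is a simple root of some derivative $f$ of this polynomial, say of order $j\ge0$. Since $f'(\xi)\ne0$ has exponential bit size, some prime $p$ of polynomial bit size does not divide it. Let $b$ be the residue of $\xi$ modulo $p^2$, and let $u$ be the inverse of $f'(\xi)$ modulo $p$. Taylor expansion gives
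$$u\,f(b+pY)/p=Y-p\,\phi(Y)\qquad\text{with }\phi\in\mathbb Z[Y].$$

Thus $(\xi-b)/p$ is the unique fixed point of the contraction $p\phi$ of $\mathbb Z_p$. By Lagrange inversion, the solution in $\mathbb Z[[X]]$ of $Y=X\phi(Y)$ has coefficients $y_k=\frac1k[Y^{k-1}]\phi(Y)^k$ for $k\ge1$. Setting $X=p$ gives
$$\xi\equiv b+\sum_{k=1}^{B}y_kp^{k+1}\pmod{p^{B+2}}.$$
Since $|\xi|<2^B$, it is the representative of least absolute value.

By (C1), this formula defines an accessible family of fractions $\xi/a$, indexed by the words $(j,p,b,u)$ of polynomial length. Indices for which a division fails are assigned the value 0. $\square$

**Theorem 16.** *There is a fixed level of CH in which one can decide whether $S\cap\mathbb Q^n\ne\emptyset$, for every convex set given as*
$$S=\{x\in\mathbb R^n:\ Q(x,y)=0\text{ for some real }y\},$$
*where $Q$ is a list of integer polynomials of degree at most two. In particular, the existence of a rational solution of (1.1) is in CH, and hence in PSPACE.*

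Every existential formula can be put in this form in polynomial time. For (1.1), use the equations $A(x)=YY^{\mathsf T}$.

*Proof.* For a non-empty affine subspace $W$, let $\Pi(W)$ be the orthogonal projector of $\mathbb R^{n+1}$ onto $\widehat W$. It is rational exactly when $W$ is.

*A system for the affine hull.* For $0\le k\le n$, let $X$ be the matrix with columns $(1,x^0),\dots,(1,x^k)$. Consider the following quadratic equations, with parameter $\Pi$ and unknowns $x^l,y^l,X',\Pi'$:
$$Q(x^l,y^l)=0\ \ (0\le l\le k),\qquad \Pi X=X,\qquad X'X=I,\qquad \Pi'=XX',\qquad \Pi'^{\mathsf T}=\Pi'.$$
Let $F_k(\Pi;\cdot)$ be the sum of the squares of their residuals.

For $\Pi=\Pi(W)$, the matrices $\Pi'$ occurring in real zeros of $F_k$ are exactly the projectors $\Pi(E)$, where $E$ is spanned by $k+1$ affinely independent points of $S\cap W$. If $k=\dim(S\cap W)$, the only such $E$ is $\operatorname{aff}(S\cap W)$.

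*A tower for the sequence (3.3).* Start from the constant matrix $\Pi_0=I$. Round $j$ depends on an integer $k$, an integer $\gamma$ with $1\le\gamma\le n$, and row indices $i_1,\dots,i_\gamma$. It adds $\gamma+1$ blocks.

Each of the first $\gamma$ blocks is a fresh copy of the system of Lemma 5 for $F_k(\Pi_j;\cdot)$, with $d=2$. Let $C$ be the matrix whose $l$-th row is row $i_l$ of $I-\Pi'$ in copy $l$. Put
$$\delta=\det(CC^{\mathsf T}),\qquad P=\delta I-C^{\mathsf T}\operatorname{adj}(CC^{\mathsf T})\,C.$$
The last block consists of the entries $\pi_{uv}$ of a matrix $\Pi_{j+1}$, with equations
$$\pi_{uv}^5=\mu\,(P_{uv}-\delta\,\pi_{uv}).$$
If $\delta\ne0$, the implicit function theorem in $1/\mu$ shows that $P/\delta$ is a limit point of this block.

Call the list of all integer choices, for at most $n$ rounds, a *pattern*. A pattern has polynomial length and defines a tower.

*The right pattern.* Suppose that $S\cap\mathbb Q^n\neq\emptyset$. Then all $W_j$ are non-empty and $\rho\le n$. We claim that some pattern with $\rho$ rounds has an iterated limit in which $\Pi_j=\Pi(W_j)$ for all $j$.

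Assume this up to an index $j<\rho$, and take $k=\dim E_j$ and $\gamma=\operatorname{codim}W_{j+1}$. By Lemma 5(2), each copy has a limit point with $\Pi'=\Pi(E_j)$. The only parameter of the copy is $\Pi(W_j)$, which is rational. By Lemma 4(3), every conjugate of $\Pi(E_j)$ therefore also occurs in a limit point. The limit points of the different copies can be chosen independently.

By Theorem 6 and Lemma 2, the rows of the conjugates of $I-\Pi(E_j)$ span the complexification of $\widehat W_{j+1}^{\perp}$. Choose conjugates and row indices that give a basis. Then $C=GC_0$, where $G$ is invertible and the rows of $C_0$ form a rational basis of $\widehat W_{j+1}^{\perp}$. Hence $\delta\ne0$ and
$$P/\delta=I-C_0^{\mathsf T}(C_0C_0^{\mathsf T})^{-1}C_0=\Pi(W_{j+1}).$$
This proves the claim.

*The decision procedure.* Apply Lemmas 13 and 15 to every variable of every pattern, and add the numbers 0 and 1 to cover the case $\rho=0$. The result is one accessible family of fractions. If $S\cap\mathbb Q^n\ne\emptyset$, it contains all entries of $\Pi(W_\rho)$.

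Guess $k$, and guess $(n+1)^2$ indices in this family, which define a rational matrix $\Pi^*$. Substitute $\Pi=I$ and $\Pi'=\Pi^*$ in $F_k$, and clear denominators by a positive factor. Accept if the resulting polynomial has a real zero. By Lemma 14, this procedure lies in a fixed level of CH.

If $S$ has a rational point, then $E_\rho=W_\rho$ by Proposition 7, so the guess $\Pi^*=\Pi(W_\rho)$, $k=\dim W_\rho$ is accepted. Conversely, if a guess is accepted, then $k+1$ points of $S$ span a rational affine subspace of dimension $k$. Their convex hull has non-empty interior in that subspace, so it contains a rational point. This point lies in $S$ by convexity. $\square$

**Remark 17.** Problem (1.2) is at least as hard as real feasibility. The latter reduces in polynomial time to strict feasibility (Meiburg, 2026, Proposition 1). Moreover, $A(x)\succ0$ has a real solution exactly when the system $x_0A_0+\cdots+x_nA_n\succeq I$, $x_0\ge1$ has a rational one.

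## 5. Examples

**Example 18.** A linear number of passes can be necessary. The pencil
$$C(u,v)=\begin{pmatrix}u&v\\v&2u\end{pmatrix}\oplus\begin{pmatrix}v&2u\\2u&2v\end{pmatrix}$$
is positive semidefinite exactly on the ray $v=\sqrt2\,u$, $u\ge0$. In $n=2k$ variables, consider the spectrahedron $S$ defined by
$$C(u_1,v_1)\succeq0,\qquad C(u_{j+1},v_{j+1})+u_jI\succeq0\quad(1\le j<k),\qquad u_k\ge1.$$

At the point with all $(u_j,v_j)=(2,2\sqrt2)$, every constraint except the first is strict. So $E_0$ is the hyperplane $v_1=\sqrt2u_1$, and $W_1=\{u_1=v_1=0\}$. If $k>1$, restricting to $W_1$ gives the same system with $k-1$ pairs. After $k$ passes we reach $W_k=\{0\}$, which does not meet $S$.

Thus $S$ has codimension one and no rational point. Each pass reveals a single irrational equation, which is the situation in which Theorem 6 saves the most.

**Example 19.** The exponents in Theorems 6 and 10 have the right order. The convex set
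$$x_1\ge2^{\tau-1},\qquad x_{i+1}\ge x_i^d\quad(1\le i<n)$$
has format $(n,d,\tau)$. It has rational points, and each of them needs at least $(\tau-1)d^{n-1}$ bits.

Next, the conditions
$$x_1^d=2,\qquad x_{i+1}^d=x_i\quad(1\le i<c),\qquad x_1,\dots,x_c>0$$
define an affine subspace of codimension $c$ in $\mathbb R^n$. Its field of definition is $\mathbb Q(2^{1/d^c})$, which has degree $d^c$.
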